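\documentclass{article}
\usepackage{float,amsmath,amssymb,amsthm,algorithmic}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\kh}{\hat{\boldsymbol{\kappa}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Factorization Machines in Orthogonal Coordinates:\\A Short Proof of the Sub-gaussian Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized factorization machine (FM) fits a linear function plus a
rank $k$ quadratic form in $d$ variables. The main theorem of Lin et al.\
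(AAAI 2019) states that an alternating gradient method learns this model at
a linear rate on sub-gaussian data with the $\tau$-Moment Invertible
Property. We give a short proof of that theorem. After the model is
expanded in the orthogonal polynomials of the input, high order moments
only rescale the entries of the expected gradient. One concentration bound
for one matrix and an elementary lemma on projections then suffice. The
proof also yields a stronger statement: the rate $\delta$ is reached with
mini-batches of size $(kd+\tau^{-2})/\delta^{2}$ up to logarithmic factors,
with no trace term in the batch size and no condition number in the rate.
\end{abstract}

\section{Introduction}

Factorization machines \cite{rendle} add pairwise feature interactions to
linear regression and keep the number of parameters small by a low-rank
assumption. In the generalized FM \cite{lin16}, an instance
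$\x\in\mathbb{R}^{d}$ receives the label
\begin{equation}
y=\x^{\top}\w^{*}+\x^{\top}M^{*}\x,\qquad M^{*}=M^{*\top},\quad\mathrm{rank}(M^{*})=k\geq1\ .\label{eq:model}
\end{equation}
The task is to recover $\{\w^{*},M^{*}\}$ from a number of instances close
to the number of parameters, which is of order $kd$.

The case $\w^{*}=\boldsymbol{0}$ is matrix recovery from rank-one
measurements. Convex programs solve it with $\mathcal{O}(kd)$ sub-gaussian
instances \cite{cai,chen15}, and Huang and Li \cite{huang} recently obtained
the same order under slightly more than four moments. For Gaussian data,
Soltani and Hegde \cite{soltani} analyzed projected gradient descent with
fresh batches of size about $k^{2}d$, regardless of the condition number.
These results do not include the first order term.

For the full model, Lin and Ye \cite{lin16} gave an alternating method that
uses Gaussian batches of size about $k^{3}d$. Lin, Qiu, Hong and Ye
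\cite{lin17} passed to sub-gaussian data by introducing the Moment
Invertible Property (MIP). Lin et al.\ \cite[Theorem 3]{lin19} gave the
guarantee considered here, restated below as Theorem \ref{thm:source}. The
proofs in \cite{lin17,lin19} follow the same plan, and we know of no other.
They compute the bias of the gradient, cancel it with auxiliary statistics,
control each statistic separately, and then follow the canonical angles of
the iterates.

In this work we choose coordinates in which there is nothing to cancel.
This leads to a short proof of the whole theorem, including unknown third
and fourth moments and the additive dependence on $\tau^{-2}$. The theorem
asserts the existence of a method. Ours keeps the alternating factor
updates of \cite{lin16,lin19}, but differs in the gradient, the update of
$\w$ and the initialization. Besides textbook facts, we use only the
Hanson--Wright and matrix Rosenthal inequalities.

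Section 2 looks back at the existing proof and explains which parts become
unnecessary. Section 3 states the results and the algorithm, and Section 4
concludes. The appendix contains the complete proofs.

\section{A Revisit of High Order Moment Elimination}

If the current model has errors $\uu$ in $\w$ and $E$ in $M$, the expected
gradient of the square loss with respect to $M$ is $2E$ plus three unwanted
terms. They involve $\tr(E)$, the fourth moments times the diagonal of $E$,
and the third moments times $\uu$. The analysis in \cite{lin19} deals with
them through five concentration estimates (Theorem 4 and Lemma 5 there), a
perturbation bound for two families of $2\times2$ linear systems (Lemma 6),
and a lemma that assembles the pieces (Lemma 7). A perturbation theorem for
singular subspaces and a recursion on tangents finish the argument.

The unwanted terms appear because $1,x_{j},x_{j}^{2}$ are not orthogonal.
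Replace $x_{j}^{2}$ by the orthogonal polynomial
$x_{j}^{2}-(\E x_{j}^{3})x_{j}-1$. All features are then uncorrelated, so
dividing each entry of the gradient by a number gives an unbiased estimate
of the error. The trace becomes the constant term of the model, and it
disappears when one residual is subtracted from another. We store all other
coefficients in a single matrix, which leaves a single average to control.
Canonical angles can be avoided as well, by bounding the reconstruction
error $\|(I-UU^{\top})M^{*}\|_{2}$ of the factor $U$ directly.

One point needs care when $\tau$ is small. The elimination coefficients in
\cite{lin19} can have size $1/\tau$. They multiply the sampling errors of
the auxiliary statistics, and this product is not accounted for in the
proof of Lemma 7 there. To keep $\tau^{-2}$ from multiplying $d$, we let
$1/\tau$ act only on the diagonal of a matrix. Its cost in spectral norm is
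then a maximum over the coordinates rather than a sum. We pass this
diagonal on to $\w$ only after the matrix has been reduced to rank $k$.

Several of our tools are borrowed. Differences of pairs of rank-one
measurements are used in \cite{cai,chen15}. The use of fresh residuals and
the conditionally independent restricted isometry property (CI-RIP) follow
\cite{lin16}. That paper also considers appending a constant feature, and
sets the idea aside. Viewing alternating updates as a noisy power method
goes back to \cite{jain13,hardt}. Our initialization is singular value
projection \cite{jain10} with fresh samples, as in \cite{soltani}.

\section{Main Results}

As in \cite{lin19}, the instances are i.i.d.\ and the coordinates of $\x$
are independent and sub-gaussian, with mean zero and variance one. Fix $K$
with $\E\exp(x_{j}^{2}/K^{2})\leq2$ for all $j$. The letter $C$ stands for
constants that depend only on $K$ and may change between occurrences. Put
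$\kappa_{j}^{*}\triangleq\E x_{j}^{3}$ and
$\phi_{j}^{*}\triangleq\E x_{j}^{4}$.

We write $\|\cdot\|_{2}$ for the Euclidean and spectral norms, and
$\|Y\|_{L^{\nu}}\triangleq(\E\|Y\|_{2}^{\nu})^{1/\nu}$ for a random scalar
or matrix $Y$. The symbols $\circ$ and $\langle\cdot,\cdot\rangle$ denote
the entrywise product and the trace inner product. The vector $\diag(M)$ is
the diagonal of $M$, and $\mathcal{D}(\uu)$ is the diagonal matrix built
from $\uu$. The nonzero singular values of $M^{*}$ are
$\sigma_{1}^{*}\geq\cdots\geq\sigma_{k}^{*}$. Finally,
\[
R\triangleq\|\w^{*}\|_{2}+\|M^{*}\|_{2},\qquad
\epsilon_{t}\triangleq\|\w^{(t)}-\w^{*}\|_{2}+\|M^{(t)}-M^{*}\|_{2}\ .
\]

\subsection{Learning Guarantee of the Generalized FM}

\begin{defn}[Moment Invertible Property \cite{lin17,lin19}]
Let $\tau>0$ and $\tau_{j}^{*}\triangleq\phi_{j}^{*}-1-\kappa_{j}^{*2}$.
The distribution of $\x$ is $\tau$-MIP if $|\tau_{j}^{*}|\geq\tau$ for
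every $j$.
\end{defn}

Expanding the square shows that
$\tau_{j}^{*}=\E(x_{j}^{2}-\kappa_{j}^{*}x_{j}-1)^{2}$, the classical
identity behind Pearson's inequality for skewness and kurtosis. So the MIP
says that each second orthogonal polynomial has variance
$\tau_{j}^{*}\geq\tau$. Given a failure probability $\eta\in(0,1)$, define
\[
N\triangleq kd+\tau^{-2},\qquad q\triangleq2\log(4N/\eta)\ .
\]

\begin{thm}[{\cite[Theorem 3]{lin19}}]
\label{thm:source}
Let $\x$ be $\tau$-MIP and let $y$ follow Eq.~(\ref{eq:model}). Some
alternating gradient descent based method, which reads at most $n$
instances for initialization and at most $n$ per iteration, satisfies
\[
\epsilon_{t}\leq[(2\sqrt{5}\sigma_{1}^{*}/\sigma_{k}^{*}+2)\delta]^{t}R
\]
with probability at least $1-\eta$, provided
\begin{align*}
 & n\geq\frac{C_{\eta}}{\delta^{2}}(p+1)^{2}\max\{p\tau^{-2},(\sqrt{k}+|\tr(M)|/\|M\|_{2})^{2}d\},\\
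 & p\triangleq\max\{1,\|\boldsymbol{\kappa}^{*}\|_{\infty},\|\boldsymbol{\phi}^{*}-3\|_{\infty},\|\boldsymbol{\phi}^{*}-1\|_{\infty}\},\\
 & 0<\delta\leq\min\Big\{\frac{1}{2\sqrt{5}\sigma_{1}^{*}/\sigma_{k}^{*}+2},\ \frac{\sigma_{k}^{*}}{2\sqrt{5}R}\Big\}\ .
\end{align*}
\end{thm}

In \cite{lin19}, $C_{\eta}$ is an unspecified polylogarithmic factor that
absorbs $K$ and $\log n$. We obtain $C_{\eta}=Cq^{7}$. The matrix $M$ in
the trace term may be read as $M^{*}$ or as the current error. Our key
result covers both readings, because it does not need that term.

\begin{thm}
\label{thm:main}
Let $\x$ be $\tau$-MIP, let $y$ follow Eq.~(\ref{eq:model}), and let
$0<\delta\leq1$. With probability at least $1-\eta$, Algorithm
\ref{alg:main} satisfies
\[
\epsilon_{t}\leq\delta^{t}R\qquad\text{for all }t\geq0\ ,
\]
provided
\[
m\geq C_{0}q^{6}N/\delta^{2},\qquad
s\geq1+\log_{2}\big(k\max\{1,\delta R/\sigma_{k}^{*}\}\big)\ ,
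\]
where $C_{0}$ depends only on $K$.
\end{thm}

To deduce Theorem \ref{thm:source}, note that its hypotheses imply
$\delta\leq1$, $\delta R\leq\sigma_{k}^{*}$ and
$n\geq C_{\eta}N/\delta^{2}$. Take $s=1+\lceil\log_{2}k\rceil\leq Cq$ and
$m=\lfloor n/(2s+1)\rfloor$. For $C_{\eta}=Cq^{7}$ these meet the
requirements of Theorem \ref{thm:main}. The whole initialization, moment
estimation included, reads $(2s+1)m\leq n$ instances, and each iteration
reads $2m\leq n$.

\subsection{Alternating Gradient Descent in Orthogonal Coordinates}

Let $\hat{\kappa}_{j}$ and $\hat{\phi}_{j}$ be the averages of $x_{j}^{3}$
and $x_{j}^{4}$ over $m$ instances, and let
$\hat{\tau}_{j}\triangleq\hat{\phi}_{j}-1-\hat{\kappa}_{j}^{2}$. We arrange
features and coefficients in symmetric matrices indexed by $0,1,\dots,d$:
\[
\Phi(\x)\triangleq\begin{bmatrix}0 & \x^{\top}\\ \x & \x\x^{\top}-\mathcal{D}(\kh\circ\x)-I\end{bmatrix},\qquad
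\Theta(\w,M)\triangleq\frac{1}{2}\begin{bmatrix}0 & \bb^{\top}\\ \bb & M+M^{\top}\end{bmatrix},
\]
where $\bb=\w+\kh\circ\diag(M)$. Whatever the value of $\kh$,
\begin{equation}
\x^{\top}\w+\x^{\top}M\x=\tr(M)+\langle\Phi(\x),\Theta(\w,M)\rangle\ .\label{eq:lift}
\end{equation}
Write $\Theta^{*}$ and $\bb^{*}$ for the values at $\{\w^{*},M^{*}\}$.

Let $\Psi(\x)$ be $\Phi(\x)$ with every off-diagonal entry divided by $2$
and with the entry $(j,j)$ divided by $\hat{\tau}_{j}$ for $j\geq1$. Given
$m$ fresh pairs of instances $(\x_{i},\x_{i}')$, define
\begin{equation}
\mathcal{G}(\Delta)\triangleq\frac{1}{2m}\sum_{i=1}^{m}\langle\Phi(\x_{i})-\Phi(\x_{i}'),\Delta\rangle\,\big(\Psi(\x_{i})-\Psi(\x_{i}')\big)\ .\label{eq:G}
\end{equation}
Suppose $\Delta=\Theta^{*}-\Theta(\w,M)$. By Eq.~(\ref{eq:lift}), the inner
product in Eq.~(\ref{eq:G}) is the difference $r_{i}-r_{i}'$ of the
observed residuals $r=y-\x^{\top}\w-\x^{\top}M\x$. Thus
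$\mathcal{G}(\Delta)$ is the negative gradient in $\Theta$ of the loss
$\frac{1}{4m}\sum_{i}(r_{i}-r_{i}')^{2}$, with step size $1/2$ off the
diagonal and $1/\hat{\tau}_{j}$ on it.

\begin{algorithm}
\begin{algorithmic}[1]
\REQUIRE Rank $k$; pairs per round $m$; initialization rounds $s$.
\STATE Compute $\hat{\kappa}_{j},\hat{\tau}_{j}$ from $m$ instances. Report failure if some $\hat{\tau}_{j}\leq0$.
\STATE Set $\w^{(-s)}=\boldsymbol{0}$ and $M^{(-s)}=0$.
\FOR{$t=1-s,\dots,0$ (initialization) and then $t=1,2,\dots$}
\STATE Read $m$ new pairs, find their residuals under $\{\w^{(t-1)},M^{(t-1)}\}$, and take the gradient step
\begin{align*}
Z^{(t)} & =\Theta(\w^{(t-1)},M^{(t-1)})+\frac{1}{2m}\sum_{i=1}^{m}(r_{i}-r_{i}')\big(\Psi(\x_{i})-\Psi(\x_{i}')\big)\\
 & \triangleq\begin{bmatrix}0 & \bb^{(t)\top}/2\\ \bb^{(t)}/2 & S^{(t)}\end{bmatrix}.
\end{align*}
\STATE $U^{(t)}=\mathrm{SVD}(S^{(t)},k)$ if $t\leq0$, and $U^{(t)}=\mathrm{QR}(S^{(t)}U^{(t-1)})$ if $t\geq1$.
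\STATE $V^{(t)}=S^{(t)}U^{(t)}$, \ $M^{(t)}=U^{(t)}V^{(t)\top}$, \ $\w^{(t)}=\bb^{(t)}-\kh\circ\diag(M^{(t)})$.
\ENDFOR
\end{algorithmic}
\caption{Alternating Gradient Descent in Orthogonal Coordinates}
\label{alg:main}
\end{algorithm}

In Algorithm \ref{alg:main}, $\mathrm{SVD}(S,k)$ returns $k$ leading left
singular vectors, and $\mathrm{QR}$ returns $k$ orthonormal columns whose
span contains the columns of its argument. For $t\geq1$ the updates of $U$
and $V$ are those of \cite[Algorithm 1]{lin19}, with $S^{(t)}$ in place of
the gradient step $M^{(t-1)\top}-\mathcal{M}^{(t)}$ used there. The
initialization has $s$ rounds instead of one. The extra rounds pay for the
factors $\sqrt{k}$ lost in converting between $\w$ and $\bb$.

The analysis has two parts. First, $\mathcal{G}$ is close to the identity
on any fixed low-rank matrix, with no shift. The proof is in Appendix
\ref{app:rip}.

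\begin{thm}[CI-RIP without shift]
\label{thm:rip}
Let $\x$ be $\tau$-MIP and $m\geq C_{1}q^{6}N$, where $C_{1}$ is
sufficiently large in terms of $K$. With probability at least $1-\eta/2$,
the estimates in line 1 have the following properties. All $\hat{\tau}_{j}$
are positive, $\|\kh\|_{\infty}\leq C$, and every fixed symmetric $\Delta$
with $\Delta_{00}=0$ and rank at most $5k$ satisfies
\[
\|\mathcal{G}(\Delta)-\Delta\|_{L^{q}}\leq Cq^{3}\sqrt{N/m}\,\|\Delta\|_{2}\ .
\]
Here the expectation is over the $m$ fresh pairs.
\end{thm}

Second, the factor updates enlarge the error by at most an absolute
constant. The proof is in Appendix \ref{app:factor}.

\begin{lem}
\label{lem:factor}
Let $\|S-M^{*}\|_{2}\leq\xi$. Suppose that either
\begin{itemize}
\item[(a)] $U=\mathrm{SVD}(S,k)$, or
\item[(b)] $U=\mathrm{QR}(SU_{0})$, where $U_{0}^{\top}U_{0}=I_{k}$ and $\|(I-U_{0}U_{0}^{\top})M^{*}\|_{2}\leq\sigma_{k}^{*}/2$.
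\end{itemize}
Then $\|(I-UU^{\top})M^{*}\|_{2}\leq2\xi$ and
$\|UU^{\top}S-M^{*}\|_{2}\leq3\xi$.
\end{lem}

Together these say that each round contracts the error in $\Theta$.
Appendix \ref{app:main} multiplies the contraction factors and so proves
Theorem \ref{thm:main}.

\section{Conclusion}

In the orthogonal polynomial basis, moment elimination for the generalized
FM amounts to a choice of step sizes, and the MIP constant is a lower bound
on feature variances. The guarantee of \cite{lin19} then follows from one
isometry estimate and one projection lemma. For fixed $\tau$ and $\delta$,
the same proof gives batches of size $kd$ up to logarithmic factors. In
\cite{lin19} that order is claimed under an additional diagonal-zero
constraint, while the general bound is $k^{2}d$. We have made no attempt to
optimize the logarithmic factors.

\appendix

\section{Preliminary}

For fixed $\uu$ and $\nu\geq1$ we have
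$\|\uu^{\top}\x\|_{L^{\nu}}\leq C\sqrt{\nu}\|\uu\|_{2}$
\cite[Chapter 2]{vershynin}. The Hanson--Wright inequality \cite{rv}, in
moment form, gives
$\|\x^{\top}M\x-\tr(M)\|_{L^{\nu}}\leq C(\sqrt{\nu}\|M\|_{F}+\nu\|M\|_{2})$
for fixed $M$. Hence
\begin{equation}
\|\uu^{\top}\x+\x^{\top}M\x-\tr(M)\|_{L^{\nu}}\leq C\nu(\|\uu\|_{2}+\|M\|_{F})\ .\label{eq:hw}
\end{equation}

\begin{thm}[{Matrix Rosenthal inequality \cite[Theorem A.1]{cgt}}]
\label{thm:rosenthal}
Let $\ell\geq3$ and $\nu\geq2\log\ell$. Let $X_{1},\dots,X_{m}$ be
independent symmetric $\ell\times\ell$ random matrices, each with the same
law as its negative. Then, for an absolute constant $c$,
\[
\Big\|\sum_{i}X_{i}\Big\|_{L^{\nu}}\leq c\sqrt{\nu}\,\Big\|\sum_{i}\E X_{i}^{2}\Big\|_{2}^{1/2}+c\nu\big(\E\max_{i}\|X_{i}\|_{2}^{\nu}\big)^{1/\nu}\ .
\]
\end{thm}

Our choice of $q$ gives $q\geq2\log\max\{3,d+1\}>2$ and $2N\leq e^{q}$. Let
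$Y_{1},\dots,Y_{m}$ be i.i.d.\ copies of a symmetric random matrix $Y$ of
order at most $d+1$, where $m\geq N$. Then
\begin{equation}
\Big\|\frac{1}{m}\sum_{i}Y_{i}-\E Y\Big\|_{L^{q}}\leq\frac{Cq}{\sqrt{m}}\Big(\|\E Y^{2}\|_{2}^{1/2}+\frac{\|Y\|_{L^{q}}}{\sqrt{N}}\Big)\ .\label{eq:mean}
\end{equation}
Indeed, symmetrization replaces $Y_{i}-\E Y$ by $Y_{i}$ times an
independent random sign, at the cost of a factor $2$. Apply Theorem
\ref{thm:rosenthal} with $\nu=q$, padding with zeros if the order is below
$3$. Then bound the maximum by the sum, and use
$m^{1/q-1/2}\leq N^{1/q-1/2}\leq e/\sqrt{N}$.

\section{Proof of Theorem \ref{thm:rip}}
\label{app:rip}

\paragraph{The estimated moments.}
The scalars $x_{j}^{3}$ and $x_{j}^{4}$ have $L^{q}$ norm at most $Cq^{2}$.
By Eq.~(\ref{eq:mean}) and Markov's inequality, all $2d$ estimates
$\hat{\kappa}_{j},\hat{\phi}_{j}$ are accurate to $Cq^{3}/\sqrt{m}$, except
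with probability $2de^{-q}\leq\eta/2$. Fix such estimates and put
$a_{j}\triangleq\kappa_{j}^{*}-\hat{\kappa}_{j}$. As
$|\kappa_{j}^{*}|\leq C$ and $m\geq C_{1}q^{6}\max\{1,\tau^{-2}\}$, we get
$\|\kh\|_{\infty}\leq C$ and
\[
|a_{j}|+|\hat{\tau}_{j}-\tau_{j}^{*}|\leq\gamma\triangleq Cq^{3}/\sqrt{m}\leq\min\{1,\tau/2\}\ .
\]
The diagonal feature $h_{j}\triangleq x_{j}^{2}-\hat{\kappa}_{j}x_{j}-1$
has $\E h_{j}=0$, $\E x_{j}h_{j}=a_{j}$ and
$\E h_{j}^{2}=\tau_{j}^{*}+a_{j}^{2}$. In particular,
\begin{equation}
|\E h_{j}^{2}-\hat{\tau}_{j}|\leq\gamma\leq\tau/2\leq\hat{\tau}_{j}\ .\label{eq:h}
\end{equation}

Scale $\Delta$ so that $\|\Delta\|_{2}=1$, whence
$\|\Delta\|_{F}\leq\sqrt{5k}$. For independent instances $\x,\x'$ define
\[
\rho\triangleq\langle\Phi(\x)-\Phi(\x'),\Delta\rangle,\qquad Y\triangleq\rho\,\Psi(\x)\ .
\]
Separating $\Psi(\x_{i})$ from $\Psi(\x_{i}')$ in Eq.~(\ref{eq:G}) writes
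$\mathcal{G}(\Delta)$ as the average of two matrices, each the mean of $m$
i.i.d.\ copies of $Y$. By the triangle inequality it is enough to bound
$\E Y-\Delta$ and the right side of Eq.~(\ref{eq:mean}).

\paragraph{The expectation.}
Since $\E\Psi(\x)=0$, we have $\E Y=\E\langle\Phi(\x),\Delta\rangle\Psi(\x)$.
The features $x_{j}$, $h_{j}$ and $x_{j}x_{l}$ ($j<l$) are pairwise
orthogonal by independence, apart from $\E x_{j}h_{j}=a_{j}$. So the
symmetric matrix $B\triangleq\E Y-\Delta$ vanishes except for the entries
\[
B_{0j}=B_{j0}=\frac{a_{j}\Delta_{jj}}{2},\qquad
B_{jj}=\frac{2a_{j}\Delta_{0j}+(\E h_{j}^{2}-\hat{\tau}_{j})\Delta_{jj}}{\hat{\tau}_{j}}\qquad(j\geq1)\ .
\]
By Eq.~(\ref{eq:h}),
$\|B\|_{2}\leq\gamma\sqrt{5k}/2+6\gamma/\tau\leq Cq^{3}\sqrt{N/m}$.

\paragraph{The deviation.}
Put $D\triangleq d+1/\tau$. From $2k/\tau\leq k^{2}+\tau^{-2}\leq N$ we get
$kD\leq2N$. The variable $\langle\Phi(\x),\Delta\rangle$ has the form in
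Eq.~(\ref{eq:hw}), with $M$ the lower right block of $\Delta$ and
$u_{j}=2\Delta_{0j}-\hat{\kappa}_{j}\Delta_{jj}$. Thus
$\|\rho\|_{L^{4q}}\leq Cq\sqrt{k}$.

Split $\Psi=\Psi(\x)$ into its off-diagonal part $\Psi_{1}$, with entries
$x_{j}x_{l}/2$ where $x_{0}\triangleq1$, and its diagonal part $\Psi_{2}$.
Independence and Eq.~(\ref{eq:h}) give
\begin{align*}
\|\Psi_{1}\|_{2} & \leq(1+\|\x\|_{2}^{2})/2, & \E\Psi_{1}^{2} & =(d/4)I,\\
\|\Psi_{2}\|_{2} & \leq(2/\tau)\max_{j}|h_{j}|, & \E\Psi_{2}^{2} & \preceq(4/\tau)I\ .
\end{align*}
Also $\|\max_{j}|h_{j}|\|_{L^{4q}}\leq d^{1/(4q)}Cq\leq Cq$ and
$\Psi^{2}\preceq2\Psi_{1}^{2}+2\Psi_{2}^{2}$. Therefore
\[
\|\Psi\|_{L^{4q}}\leq CqD,\qquad\E\Psi^{2}\preceq8DI\ .
\]
By Cauchy--Schwarz, $\|Y\|_{L^{q}}\leq Cq^{2}\sqrt{k}D\leq Cq^{2}N$. For a
fixed unit vector $\vv$ let $W\triangleq\|\Psi\vv\|_{2}$. H\"older's
inequality followed by Cauchy--Schwarz yields
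\begin{align*}
\vv^{\top}(\E Y^{2})\vv=\E\rho^{2}W^{2} & \leq(\E\rho^{2q}W^{2})^{1/q}(\E W^{2})^{1-1/q}\\
 & \leq\|\rho\|_{L^{4q}}^{2}\,\|\Psi\|_{L^{4}}^{2/q}\cdot8D\leq Cq^{2}kD\leq Cq^{2}N\ ,
\end{align*}
where $(CqD)^{2/q}\leq C$ because $D\leq e^{q}$. The right side of
Eq.~(\ref{eq:mean}) is therefore at most $Cq^{3}\sqrt{N/m}$. \qed

\section{Proof of Lemma \ref{lem:factor}}
\label{app:factor}

Let $P\triangleq UU^{\top}$ and $F\triangleq(I-P)M^{*}$. In case (a), $PS$
is a best rank $k$ approximation of $S$. So $\|(I-P)S\|_{2}\leq\xi$, which
gives $\|F\|_{2}\leq2\xi$.

In case (b), let $P_{0}\triangleq U_{0}U_{0}^{\top}$. From $(I-P)SP_{0}=0$
we get $\|FP_{0}\|_{2}\leq\xi$. The pseudoinverse $M^{*\dagger}$ has norm
$1/\sigma_{k}^{*}$ and satisfies $F=FM^{*\dagger}M^{*}$. As $M^{*}$ is
symmetric,
\[
\|F\|_{2}\leq\|FP_{0}\|_{2}+\|FM^{*\dagger}\|_{2}\,\|M^{*}(I-P_{0})\|_{2}\leq\xi+\|F\|_{2}/2\ ,
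\]
and again $\|F\|_{2}\leq2\xi$. In both cases $PS-M^{*}=P(S-M^{*})-F$ has
norm at most $3\xi$. \qed

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Fix an outcome of line 1 with the properties in Theorem \ref{thm:rip}. Let
$A$ be a constant depending only on $K$ with $A\geq5(1+\|\kh\|_{\infty})$,
and put $\theta\triangleq\delta/A^{2}$. Since
$\|\diag(M^{*})\|_{2}\leq\sqrt{k}\|M^{*}\|_{2}$, we have
$\|\Theta^{*}\|_{2}\leq A\sqrt{k}R$. Define
\[
\Delta_{t}\triangleq\Theta^{*}-\Theta(\w^{(t)},M^{(t)}),\qquad
\xi_{t}\triangleq\|Z^{(t)}-\Theta^{*}\|_{2},\qquad
\lambda_{t}\triangleq4\xi_{t}/\|\Delta_{t-1}\|_{2}\ .
\]
By construction
$Z^{(t)}-\Theta^{*}=\mathcal{G}(\Delta_{t-1})-\Delta_{t-1}$, where
$\mathcal{G}$ uses the pairs of round $t$. If $\Delta_{t-1}=0$, then
$\xi_{t}=0$ and we set $\lambda_{t}=0$.

The matrix $\Delta_{t-1}$ is determined by the earlier rounds and has rank
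at most $3k+2\leq5k$. For $C_{0}$ large, Theorem \ref{thm:rip} gives
$\E[\lambda_{t}^{q}\mid\text{earlier rounds}]\leq(\theta/e)^{q}$. So the
product $\Lambda_{t}\triangleq\lambda_{1-s}\cdots\lambda_{t}$ has
$\E\Lambda_{t}^{q}\leq(\theta/e)^{q(t+s)}$. By Markov's inequality,
$\Lambda_{t}\leq\theta^{t+s}$ for all $t\geq1-s$, except with probability
$\sum_{i\geq1}e^{-qi}\leq\eta/2$. Assume that these bounds hold. As
$\theta\leq\min\{\delta,1/2\}$, the condition on $s$ gives, for $t\geq0$,
\begin{equation}
A\sqrt{k}\,\Lambda_{t}\|\Theta^{*}\|_{2}\leq A^{2}k\theta^{t+s}R\leq\delta^{t}\,k2^{1-s}\,\delta R\leq\delta^{t}\min\{\delta R,\sigma_{k}^{*}\}\ .\label{eq:decay}
\end{equation}

Taking blocks of $Z^{(t)}-\Theta^{*}$ shows that
$\|S^{(t)}-M^{*}\|_{2}\leq\xi_{t}$ and
$\|\bb^{(t)}-\bb^{*}\|_{2}\leq2\xi_{t}$. We claim that in every round
$t\geq1-s$,
\[
4\xi_{t}\leq\Lambda_{t}\|\Theta^{*}\|_{2}\quad\text{and Lemma \ref{lem:factor} applies to }S^{(t)},U^{(t)},\xi_{t}\ .
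\]
For $t=1-s$ this holds by $\Delta_{-s}=\Theta^{*}$ and case (a). Suppose it
holds in round $t-1$. The lemma then gives
\[
\|\Delta_{t-1}\|_{2}\leq\tfrac{1}{2}\|\bb^{(t-1)}-\bb^{*}\|_{2}+\|M^{(t-1)}-M^{*}\|_{2}\leq4\xi_{t-1}\ ,
\]
so $4\xi_{t}=\lambda_{t}\|\Delta_{t-1}\|_{2}\leq\Lambda_{t}\|\Theta^{*}\|_{2}$.
If $t\leq0$, round $t$ falls under case (a). If $t\geq1$, it falls under
case (b), because
$\|(I-U^{(t-1)}U^{(t-1)\top})M^{*}\|_{2}\leq2\xi_{t-1}\leq\sigma_{k}^{*}/2$
by the lemma and Eq.~(\ref{eq:decay}). This proves the claim.

Finally, $M^{(t)}-M^{*}$ has rank at most $2k$ and norm at most $3\xi_{t}$,
and
\[
\w^{(t)}-\w^{*}=\bb^{(t)}-\bb^{*}-\kh\circ\diag(M^{(t)}-M^{*})\ .
\]
For every $t\geq0$, the claim and Eq.~(\ref{eq:decay}) now give
\[
\epsilon_{t}\leq2\xi_{t}+3\sqrt{2k}\,\|\kh\|_{\infty}\xi_{t}+3\xi_{t}\leq A\sqrt{k}\,\xi_{t}\leq\delta^{t}R\ .
\]
The two exceptional events have total probability at most $\eta$. \qed

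\end{document}
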